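\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bi}{\langle b\rangle}
\newcommand{\nbi}{[b]}
\newcommand{\up}{{\uparrow}}
\newcommand{\Bp}{\square^{+}}
\newcommand{\Dp}{\lozenge^{+}}
\newcommand{\Bis}{\mathsf{Bis}}
\newcommand{\cQ}{\mathsf{Q}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\cN}{\mathsf{N}}
\newcommand{\cF}{\mathsf{F}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\ttop}{\mathsf{top}}
\newcommand{\tfirst}{\mathsf{first}}
\newcommand{\tend}{\mathsf{end}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Undecidable logics of bisimulations\\ between frames of finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
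Burrieza, Soler-Toscano and Yuste-Ginel introduced a modality $\nbi$ that crosses a bisimulation from one Kripke model to another, and showed that adding it keeps satisfiability in PSPACE. We show that even decidability can be lost when the frames are restricted and the bisimulation need not preserve atoms. Our main result is a classification. For $1\le k,l\le\infty$, the logic of frame bisimulations from quasi-orders of width at most $k$ to quasi-orders of width at most $l$ is decidable if and only if $k=1$ or $l=\infty$. In particular, over frames for $\mathsf{S4}$ of width two, satisfiability is NP-complete if all atoms must be preserved and undecidable if none need be. Two frames suffice, and $\nbi$ is never nested. Over finite or Noetherian partial orders, with $k\ge2$ and $l$ finite, the logic is not even recursively axiomatisable.
\end{abstract}

\section{Introduction}

Bisimulations usually belong to the meta-theory of modal logic, where they serve to prove that two models cannot be told apart. Burrieza, Soler-Toscano and Yuste-Ginel \cite{BSY} brought them into the object language. Their structures consist of a left model, a right model and a relation $Z$ between the two, over which a new modality $\nbi$ quantifies. The conditions \textsf{forth} and \textsf{back} define a class of frames, the \emph{bi-frames}. Adding \textsf{atomic harmony} gives a class of models, the \emph{bi-models}.

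They axiomatise the logic of bi-models and prove it PSPACE-complete, so that $\nbi$ costs nothing over the basic logic $K$. Their explanation is that $\nbi$ cannot be iterated, and so cannot build the grids that make other two-dimensional logics undecidable. This explanation does not depend on atomic harmony or on the class of frames. It is therefore natural to ask whether decidability extends to bi-frames over other familiar classes, or to the $\Phi$-bisimulations of \cite{BSY}, which preserve only some atoms.

We give a negative answer, using Fine's classes of transitive frames of finite width \cite{Fine}, and find the exact boundary for quasi-orders. There are three contributions. First, the logic of bi-frames is undecidable when the left quasi-order may have width two and the right one has any fixed finite bound on its width (Theorem \ref{thm:undec}). When both bounds are two, this logic has a short Sahlqvist axiomatisation, and its counterpart with atomic harmony has an NP-complete satisfiability problem. Second, for the same widths, the logics of bi-frames over finite and over Noetherian partial orders are not recursively enumerable (Theorem \ref{thm:degrees}). No completeness theorem like that of \cite{BSY} is possible for them. Third, for quasi-orders all remaining pairs of widths give decidable logics with the finite model property (Theorem \ref{thm:main}). Thus bisimulations between $\mathsf{S4.3}$-frames have a decidable logic, and so do bisimulations between $\mathsf{S4}$-frames, but no common width bound in between does.

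The lower bound uses no grid. A formula can exhaust the width of a right-hand tree, leaving room for a single chain. Two left-hand branches linked to that chain must then carry the same word, up to repetition of letters. Three such comparisons suffice to simulate a machine.

Section \ref{sec:background} fixes the background, and Section \ref{sec:logic} introduces the logics. Sections \ref{sec:undec} and \ref{sec:dec} contain the negative and the positive results. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

We follow \cite{BRV,CZ} for basic modal logic, over a denumerable set of atoms. In a transitive frame $(W,R)$, we write $\le$ for the reflexive closure of $R$ and put $x\up=\{y\mid x\le y\}$. The words \emph{above} and \emph{below} refer to $\le$ and are not strict. An \emph{upset} is an upward closed set, and a \emph{cluster} is a class of mutually related points. A \emph{chain} is a set of pairwise comparable points, and an \emph{antichain} is a non-empty finite set of pairwise incomparable points. A point $x\in Y$ is \emph{maximal} in $Y$ if $Y\cap x\up$ is contained in its cluster. We abbreviate $A\land\square A$ by $\Bp A$ and $A\lor\lozenge A$ by $\Dp A$.

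\begin{definition}[Width]
A transitive frame has \emph{width at most $k$} if no set $x\up$ contains an antichain of $k+1$ points. For $k=\infty$ this is no restriction. Among the frames of width at most $k$, we write $\cT_k$ for the transitive frames, $\cQ_k$ for the quasi-orders, $\cN_k$ for the Noetherian partial orders (those without infinite strictly ascending sequences), and $\cF_k$ for the finite partial orders.
\end{definition}

Thus $\cF_k\subseteq\cN_k\subseteq\cQ_k\subseteq\cT_k$, and each class is closed under finite disjoint unions. For finite $k$, the width bound is defined by the Sahlqvist formula
\[
\mathsf{bw}_k:\qquad \bigwedge_{i=0}^{k}\lozenge p_i\to\bigvee_{i\ne j}\lozenge(p_i\land\Dp p_j).
\]
In particular, $\cQ_1$ and $\cQ_\infty$ are the classes of frames for $\mathsf{S4.3}$ and $\mathsf{S4}$.

We use two classical results. By Sahlqvist's theorem \cite{BRV}, a Sahlqvist formula is valid in the canonical frame of every normal logic that contains it, and its validity is preserved by ultrafilter extensions. By Higman's lemma \cite{Higman}, finite words over a well-quasi-order are well-quasi-ordered by subword embedding. Consequently, finite subsets of a well-quasi-order are well-quasi-ordered by \emph{domination}: every member of the first set is below a member of the second.

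\section{Logics of bi-frames}\label{sec:logic}

\subsection{Syntax and semantics}

The language and its interpretation are those of \cite{BSY}. Formulas are built from atoms and $\bot$ with $\to$, $\square$ and $\nbi$. The dual of $\nbi$ is $\bi$.

\begin{definition}[Bi-frames]
A \emph{bi-frame} consists of a left frame $(W,R)$, a right frame $(W',R')$, taken to be disjoint, and a non-empty relation $Z\subseteq W\times W'$ such that, whenever $xZu$:
\begin{description}
\item[\textsf{forth}:] if $xRy$, then $uR'v$ and $yZv$ for some $v$;
\item[\textsf{back}:] if $uR'v$, then $xRy$ and $yZv$ for some $y$.
\end{description}
It is \emph{over} $(\mathsf C,\mathsf D)$ if its left frame is in $\mathsf C$ and its right frame is in $\mathsf D$. A \emph{model} is a bi-frame with an arbitrary valuation on each side. It is a \emph{bi-model} if it satisfies \textsf{atomic harmony}: points related by $Z$ agree on all atoms.
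\end{definition}

We call $x$ and $u$ \emph{linked} if $xZu$, and write $Z[x]$ and $Z[Y]$ for images under $Z$. The modality $\square$ has its usual meaning on each side. The formula $\nbi A$ holds at a left point $x$ iff $A$ holds throughout $Z[x]$, and it holds at every right point. In transitive frames, \textsf{forth} and \textsf{back} also hold for $\le$.

\begin{definition}
$\Bis(\mathsf C,\mathsf D)$ is the set of formulas true at all points of all models over $(\mathsf C,\mathsf D)$. It has the \emph{finite model property} if every other formula fails in a finite such model.
\end{definition}

\subsection{Axiom system}

The following calculus is that of \cite{BSY}, with the harmony axiom removed and the base logic strengthened.

\begin{proposition}\label{prop:axioms}
For finite $k$, $\Bis(\cQ_k,\cQ_k)$ is the least normal bimodal logic containing $\square p\to p$, $\square p\to\square\square p$, $\mathsf{bw}_k$ and
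\[
(\bi p\land\lozenge\nbi q)\to\bi(p\land\lozenge q),\qquad
\bi\lozenge p\to\lozenge\bi p,\qquad \nbi\nbi\bot .
\]
\end{proposition}

\begin{proof}
The first two displayed formulas define \textsf{forth} and \textsf{back} \cite{BSY}, and soundness follows. By Sahlqvist's theorem, the canonical frame $(W,\le,Z)$ satisfies \textsf{forth}, \textsf{back} and $Z\circ Z=\varnothing$, and $(W,\le)\in\cQ_k$. Also $Z\neq\varnothing$, because $\bi\top$ is consistent. Take $W$ as the left side and a copy of $Z[W]$ as the right side. The set $Z[W]$ is an upset by \textsf{back}, and its points have no $Z$-successors. Hence all formulas keep their truth values.
\end{proof}

\subsection{Compact models and atomic harmony}

Call a model \emph{compact} if both sides carry Stone topologies such that the two orders and $Z$ are closed relations, truth sets of formulas are clopen, and downward closures of clopen sets are clopen. The next two lemmas are standard.

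\begin{lemma}\label{lem:compact}
A formula satisfied at a left point of a model over $(\cQ_k,\cQ_l)$ is satisfied at a left point of a compact such model. On either side of a compact model, each point of a closed set $Y$ lies below a maximal point of $Y$.
\end{lemma}

\begin{proof}
Regard the model as a bimodal model on $W\cup W'$ and take its ultrafilter extension. This splits into the ultrafilter extensions of the two sides and is compact. Sahlqvist's theorem preserves the frame conditions. For the second claim, if $C\subseteq Y$ is a non-empty chain, the closed sets $Y\cap c\up$, for $c\in C$, have a common point by compactness. Now apply Zorn's lemma.
\end{proof}

\begin{lemma}\label{lem:small}
For finite $k$, a $\nbi$-free formula $A$ satisfiable in $\cQ_k$ is satisfiable in a frame of $\cQ_k$ with at most $k|A|+1$ points.
\end{lemma}

\begin{proof}
Link two copies of a Kripke model of $A$ by the identity. By Lemma \ref{lem:compact}, $A$ holds at a left point $x$ of a compact model. For each subformula $\square B$, the maximal points of $\{y\ge x\mid y\not\models B\}$ lie in at most $k$ clusters. Keep $x$ and one such point from each of these clusters. By induction, subformulas of $A$ keep their truth values at the selected points.
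\end{proof}

Under atomic harmony, the translation of \cite{BSY} still works for these frames.

\begin{proposition}\label{prop:harmony}
For finite $k$, satisfiability in bi-models over $(\cQ_k,\cQ_k)$ is NP-complete.
\end{proposition}

\begin{proof}
Let $E$ be a fresh atom. Following \cite{BSY}, let $\tau_2$ replace each outermost subformula $\nbi B$ by $\top$, and let $\tau_1$ replace it by $E\to\tau_2(B)$. On the left side of a bi-model, interpret $E$ as the domain of $Z$, which is an upset by \textsf{forth}. Then $A$ and $\tau_1(A)$ agree there, by bisimulation invariance. On the right side they agree when $E$ is empty. So if $A$ is satisfiable, then $\tau_1(A)\land\square(E\to\square E)$ is satisfiable in $\cQ_k$.

Conversely, take a Kripke model whose root satisfies this formula. Add an isolated reflexive point satisfying $E$, and link two copies of the result by the identity on $E$. This is a bi-model satisfying $A$. Lemma \ref{lem:small} gives membership in NP, and hardness is inherited from propositional logic.
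\end{proof}

\section{Undecidability}\label{sec:undec}

Throughout this section, $l\ge1$ is a fixed finite bound on the right width.

\subsection{Machines}

A \emph{queue machine} $M$ has finitely many states and queue symbols, and starts in a state $q_0$ with an empty queue. Some states may be \emph{final}, and each of these is accepting or rejecting. Every other state has one instruction. It either appends a given symbol and passes to a given state, or removes the first symbol and passes to a state determined by that symbol.

A Turing machine started on the blank tape can be effectively converted into a queue machine with the same outcome, which stores the configuration in its queue and rotates it at each step (see the Post machines of \cite{Manna}). We consider only machines obtained in this way. We may assume that $q_0$ appends and is never re-entered, that removal is never attempted on an empty queue, and that an infinite run makes infinitely many removals. Acceptance and rejection are $\Sigma^0_1$-complete and recursively inseparable \cite{Rogers}.

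We record the run of $M$ as a word that reads its own past. A \emph{letter} is a tuple $a=(q,\gamma,\pi,\rho)$, where $q$ is a state, $\gamma$ is a queue symbol or the blank $\circ$, and $\pi=\pi(a)$ and $\rho=\rho(a)$ are bits. It is final, accepting or rejecting if $q$ is. For a non-final letter $a=(q,\gamma,\pi,\rho)$ and any letter $a'$, define $\delta(a,a')$ as follows:
\begin{itemize}
\item if $q$ appends $\gamma'$ and passes to $q'$, it is $(q',\gamma',1-\pi,\rho)$;
\item if $q$ removes and the symbol of $a'$ is blank, it is $(q,\circ,1-\pi,1-\rho)$;
\item if $q$ removes and passes to $q'$ on the non-blank symbol of $a'$, it is $(q',\circ,1-\pi,1-\rho)$.
\end{itemize}
Put $w_0=(q_0,\circ,0,0)$. Let $g(t)$ be the number of changes of $\rho$ along $w_0\dots w_t$, and, as long as $w_t$ is not final, put
\[
w_{t+1}=\delta(w_t,w_{g(t)}).
\]
The non-blank symbols of $w_{g(t)}\dots w_t$ form the current queue. Each step executes an instruction or skips one of the finitely many blanks before the first symbol. Hence the sequence ends in an accepting letter, ends in a rejecting letter, or is infinite, according as $M$ accepts, rejects, or runs forever. Moreover,
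\begin{equation}\label{eq:run}
\pi(w_t)\equiv t,\quad \rho(w_t)\equiv g(t)\pmod 2,\qquad
g(t)<t\ \text{ and }\ w_t\ne w_0\ \text{ for }t\ge1 .
\end{equation}
If the run is infinite, then $g$ is unbounded.

\subsection{The formula}

A \emph{colour} is a letter or the extra symbol $\#$, for which we set $\pi(\#)=\rho(\#)=0$. A \emph{tile} is a triple $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ of colours. Three tiles have names:
\[
\ttop=(w_0,w_0,w_0),\qquad \tfirst=(w_1,w_0,w_0),\qquad \tend=(\#,\#,\#).
\]
Let $\Theta_1$ consist of $\tend$ and the tiles $(a,a,a)$ with $a$ a non-rejecting letter. Let $\Theta_2$ consist of the three named tiles, together with
\begin{itemize}
\item $(\delta(a,a'),a,a')$, for letters $a,a'$ with $a\ne w_0$ non-final and $\pi(a')=\rho(a)$;
\item $(a,a,a')$, for letters $a,a'$ with $a$ accepting.
\end{itemize}
The coordinates stand for the next letter, the current letter and the letter being read.

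Take atoms $p_\sigma$ for the tiles and $e_a$ for the colours, and further atoms $c$, $n_1,n_2,n_3$ and $d_1,\dots,d_{l-1}$. Put $P_\sigma=p_\sigma\land\bigwedge_{\sigma'\ne\sigma}\neg p_{\sigma'}$ and $\mathit{Col}_a=e_a\land\bigwedge_{a'\ne a}\neg e_{a'}$. For $i=1,2$, define
\begin{align*}
D_i={}&\Bp\bigvee_{\sigma\in\Theta_i}P_\sigma\ \land\ \Bp(\neg P_\tend\to\Bp\neg P_\tend),\\
\mathit{Start}={}&\Bp(P_\ttop\to\Bp P_\ttop)\ \land\ \Bp(\neg P_\ttop\to\Dp P_\tfirst)\\
&\land\ \Bp\bigl(P_\tfirst\to\Dp P_\ttop\land\Bp(P_\ttop\lor P_\tfirst)\bigr),\\
\mathit{Chain}={}&\Bp(c\to\Bp c)\ \land\bigwedge_{1\le m<l}\Dp\Bp\Bigl(d_m\land\neg c\land\bigwedge_{m'\ne m}\neg d_{m'}\Bigr).
\end{align*}
The formula $A_M$ is the conjunction of
\begin{gather}
\Dp(P_\tend\land D_1)\ \land\ \Dp(P_\tend\land D_2\land\mathit{Start}),\label{eq:branches}\\
\Bp(P_\tend\to\nbi c)\ \land\ \bigwedge_{j=1}^3\bi(\mathit{Chain}\land\Bp n_j),\label{eq:trees}\\
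\Bp\bigwedge_{j=1}^3\bigwedge_{\sigma}\bigl(P_\sigma\to\nbi(c\land n_j\to\mathit{Col}_{\sigma_j})\bigr).\label{eq:colours}
\end{gather}
It is computable from $M$, contains no nested $\nbi$, and can hold only at left points.

\subsection{From models to runs}\label{sec:sound}

Suppose that $A_M$ holds at a point $r$ of a model over $(\cT_\infty,\cT_l)$. Choose witnesses $z_1,z_2\ge r$ for \eqref{eq:branches}, and put $X_i=z_i\up$ and $X=X_1\cup X_2$. Each $x\in X$ has a unique tile $(h_1(x),h_2(x),h_3(x))$. The three colourings $h_j$ coincide on $X_1$. Write $x\sim_j y$ if some $h_j$-preserving bisimulation on $(X,\le)$ relates $x$ and $y$.

\begin{lemma}[Linearity]\label{lem:linear}
For all $j$ and all $x,y\in X$, either $x'\sim_j y$ for some $x'\ge x$, or $x\sim_j y'$ for some $y'\ge y$.
\end{lemma}

\begin{proof}
Let $r'\in Z[r]$ satisfy $\mathit{Chain}\land\Bp n_j$, and let $U$ be the upset of points above $r'$ that satisfy $c$. The $l-1$ witnesses for the diamonds in $\mathit{Chain}$ are pairwise incomparable, and each is incomparable with every point of $U$. Since the right width is at most $l$, the set $U$ is a chain.

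By \textsf{forth}, each $z_i$ is linked to a point above $r'$, which is in $U$ by \eqref{eq:trees}. By \textsf{forth} again, every point of $X$ is linked to a point of $U$. Relate two points of $X$ if they are linked to a common point of $U$. This relation preserves $h_j$ by \eqref{eq:colours}, and it is a bisimulation by \textsf{forth} followed by \textsf{back}. So it is contained in $\sim_j$.

Finally, let $xZu$ and $yZv$ with $u,v\in U$. If $u\le v$, then \textsf{back} gives $x'\ge x$ with $x'Zv$, so $x'\sim_j y$. The case $v\le u$ is symmetric.
\end{proof}

Let $K$ be the set of indices $t$ for which $w_t$ is defined. Order it as a chain in which smaller numbers lie higher, and colour $t$ by $w_t$. Say that $x\in X$ has \emph{$j$-position} $t$ if a colour-preserving bisimulation between $(X,\le,h_j)$ and $K$ relates $x$ to $t$. Then $h_j(x)=w_t$, every point above $x$ has a $j$-position among $0,\dots,t$, and all these positions occur above $x$.

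For $f\colon X\to\{0,1\}$, let $\alt_f(x)\in\mathbb N\cup\{\infty\}$ be the supremum of the number of changes of $f$ along finite ascending sequences starting at $x$. It does not increase as $x$ moves up, and $\alt_{\pi h_j}$ is invariant under $\sim_j$. If $x$ has $j$-position $t$, then
\begin{equation}\label{eq:alt}
\alt_{\pi h_j}(x)=t\qquad\text{and}\qquad\alt_{\rho h_j}(x)=g(t).
\end{equation}
In particular, a point has at most one $j$-position.

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose that some $x\in X$ has $j$-position $t$.
\begin{enumerate}
\item Both $X_1$ and $X_2$ contain a point with $j$-position $t$.
\item Every $y\in X$ with $\alt_{\pi h_j}(y)=s<t$ has $j$-position $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
No point above $x$ has colour $\#$. So Lemma \ref{lem:linear}, applied to $x$ and $z_i$, gives a point above $z_i$ that is $\sim_j$-equivalent to $x$. This proves item 1. In item 2, no point above $y$ is $\sim_j$-equivalent to $x$, since $s<t$. Hence $y\sim_j x'$ for some $x'\ge x$. Thus $y$ has a $j$-position, which is $s$ by \eqref{eq:alt}.
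\end{proof}

\begin{lemma}[Simulation]\label{lem:sim}
For each $t\in K$, some point of $X_1$ has $j$-position $t$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
Positions in the upset $X_1$ do not depend on $j$. By Lemma \ref{lem:transfer}(1), it is enough to find a point of $X$ with $1$-position $t$. By $\mathit{Start}$, the set $X_2$ contains a $\tfirst$-point and a $\ttop$-point, and these have $1$-positions $1$ and $0$.

Suppose that the claim holds for some $t\ge1$ and that $w_t$ is not final. By Lemma \ref{lem:transfer}(1), some $y\in X_2$ has $2$-position $t$. Each $z\ge y$ then has a $2$-position $s(z)\le t$. We read off its tile using \eqref{eq:run}. If $s(z)=0$, the tile is $\ttop$ or $\tfirst$. If $s(z)\ge1$, it is neither of these, and it has the form $(\delta(w_{s(z)},a'),w_{s(z)},a')$ with $\pi(a')=\rho(w_{s(z)})$.

In both cases $\pi h_3(z)=\rho h_2(z)$. Since this holds throughout $y\up$,
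\[
\alt_{\pi h_3}(z)=\alt_{\rho h_2}(z)=g(s(z))\le g(t)<t .
\]
By the induction hypothesis and Lemma \ref{lem:transfer}(2), $z$ has $3$-position $g(s(z))$. Therefore, when $s(z)\ge1$,
\[
h_1(z)=\delta(w_{s(z)},w_{g(s(z))})=w_{s(z)+1}.
\]

Define $\nu$ on $y\up$ by $\nu(z)=0$ at $\ttop$-points and $\nu(z)=s(z)+1$ elsewhere. Then $h_1(z)=w_{\nu(z)}$. We check that $\nu[z\up]=\{0,\dots,\nu(z)\}$. For a $\ttop$-point this follows from $\mathit{Start}$. Above any other point $z$, the values $0$ and $1$ occur by $\mathit{Start}$. The values $2,\dots,s(z)+1$, and no larger ones, occur because $s[z\up]=\{0,\dots,s(z)\}$. So the graph of $\nu$ is a colour-preserving bisimulation, and $y$ has $1$-position $t+1$.
\end{proof}

\subsection{From runs to models}

\begin{lemma}\label{lem:model}
If $M$ does not reject, then $A_M$ is satisfiable over $(\cN_2,\cN_l)$. If $M$ accepts, it is satisfiable over $(\cF_2,\cF_l)$.
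\end{lemma}

\begin{proof}
Let $K^*$ be $K$ with a new bottom point $*$, and put $w_*=\#$. We form two disjoint chains whose points are named by triples over $K^*$. The chain $X_1$ consists of the triples $(t,t,t)$, ordered like $K^*$. From the top down, $X_2$ consists of:
\begin{itemize}
\item $(0,0,0)$;
\item $(t+1,t,g(t))$, for $t=0,1,\dots$ as long as $w_t$ is not final;
\item $(T,T,s)$, for $s=g(T-1),\dots,T$, if the run ends with $w_T$;
\item $(*,*,*)$.
\end{itemize}
At $(t_1,t_2,t_3)$, make only $p_{(w_{t_1},w_{t_2},w_{t_3})}$ true. The left frame consists of the two chains and a root $r$, at which all atoms are false. By \eqref{eq:run}, formula \eqref{eq:branches} holds at $r$.

Each projection $f_j\colon X_i\to K^*$ is monotone and onto. For $f_3$ on $X_2$ in an infinite run, this uses that $g$ is unbounded. A monotone surjection between linear orders satisfies \textsf{forth} and \textsf{back}.

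The right frame is a disjoint union of three trees. The $j$-th has a root $r_j$ and, as separate branches above it, a copy of $K^*$ and $l-1$ single leaves. Make $n_j$ true exactly on the $j$-th tree, $c$ exactly on the copies of $K^*$, and $d_m$ exactly at the $m$-th single leaf of each tree. Make $e_a$ true exactly at the copies of those $t$ with $w_t=a$.

For each $j$, link $r$ to $r_j$, and link each $x\in X_1\cup X_2$ to $f_j(x)$ in the $j$-th tree. Also link the top of $X_1$ to all single leaves. At $(r,r_j)$, \textsf{forth} and \textsf{back} hold because every left point is linked into the $j$-th tree and every point of that tree is linked to a left point. At $(x,f_j(x))$ they hold as observed above. The remaining links join points that see only themselves. So this is a bi-frame, and \eqref{eq:trees} and \eqref{eq:colours} hold at $r$. Both frames are Noetherian, of widths $2$ and $l$, and both are finite if $M$ accepts.
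\end{proof}

\begin{theorem}[Undecidability]\label{thm:undec}
Let $1\le l<\infty$. If $\cF_2\subseteq\mathsf C\subseteq\cT_\infty$ and $\cF_l\subseteq\mathsf D\subseteq\cT_l$, then $\Bis(\mathsf C,\mathsf D)$ is undecidable, even for formulas without nested $\nbi$.
\end{theorem}

\begin{proof}
If $M$ accepts, then $A_M$ is satisfiable over $(\mathsf C,\mathsf D)$ by Lemma \ref{lem:model}. If $M$ rejects, it is not, since Lemma \ref{lem:sim} would put a rejecting letter in $X_1$, contrary to $D_1$. A decision procedure would thus separate acceptance from rejection.
\end{proof}

\subsection{Axiomatisability}

In general, a model of $A_M$ may contain points that correspond to no step of the run. In Noetherian frames we can exclude them.

\begin{lemma}\label{lem:noeth}
In the setting of Section \ref{sec:sound}, suppose that $M$ has no final states and that the left frame is a Noetherian partial order. Then every point of $X_1$ whose tile is not $\tend$ has a $1$-position.
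\end{lemma}

\begin{proof}
Here $K=\mathbb N$. By Lemmas \ref{lem:sim} and \ref{lem:transfer}(2), a point has a $j$-position iff $\alt_{\pi h_j}$ is finite at it. On $X_1$ we have $h_1=h_2$. On $X_2$ we have $\pi h_1=1-\pi h_2$, except at $\tend$-points and $\ttop$-points. In an ascending sequence the former come first and the latter come last, so $\alt_{\pi h_1}$ and $\alt_{\pi h_2}$ are both infinite or differ by at most $2$. Hence a point of $X$ has a $1$-position iff it has a $2$-position. Call such points \emph{standard}.

Suppose that the lemma fails, and let $x\in X_1$ be a maximal counterexample. By $D_1$, it is the only non-standard point of $x\up$. Since $z_2$ is non-standard, there is also a maximal non-standard $y\in X_2$. For $j=1,2$, the relation $\sim_j$ preserves standardness, so Lemma \ref{lem:linear} and maximality give $x\sim_j y$. Hence
\[
h_1(y)=h_1(x)=h_2(x)=h_2(y)\ne\# .
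\]
The only such tile in $\Theta_2$ is $\ttop$. But $\ttop$-points are standard, a contradiction.
\end{proof}

\begin{theorem}\label{thm:degrees}
Let $2\le k\le\infty$ and $1\le l<\infty$.
\begin{enumerate}
\item $\Bis(\cQ_k,\cQ_l)$ and $\Bis(\cT_k,\cT_l)$ are $\Sigma^0_1$-complete and lack the finite model property.
\item $\Bis(\cF_k,\cF_l)$ is $\Pi^0_1$-complete.
\item Neither $\Bis(\cN_k,\cN_l)$ nor its complement is recursively enumerable.
\end{enumerate}
In particular, the logics in items 2 and 3 are not recursively axiomatisable.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:sim} and \ref{lem:model}, $\neg A_M$ belongs to any of the logics in items 1 and 3 iff $M$ rejects. So these logics are $\Sigma^0_1$-hard. Those in item 1 are recursively enumerable by the standard translation, since their bi-frames are defined by a first-order sentence. If $M$ runs forever, then $A_M$ is satisfiable, but by Lemma \ref{lem:sim} only in infinite models. This proves item 1.

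It follows that $A_M$ is satisfiable over $(\cF_k,\cF_l)$ iff $M$ accepts. As finite satisfiability is recursively enumerable, item 2 holds.

For item 3, replace each final state of a machine by a loop that appends and removes forever. This shows that it is $\Sigma^0_1$-hard to decide whether a machine $M$ without final states visits a given state $q$. Add to $D_1$ the conjunct $\Dp\bigvee_a P_{(a,a,a)}$, where $a$ ranges over the letters with state $q$. If $M$ visits $q$, the model of Lemma \ref{lem:model} satisfies the resulting formula. Conversely, if that formula is satisfiable over $(\cN_k,\cN_l)$, then some $w_t$ has state $q$, by Lemma \ref{lem:noeth}. So $\Bis(\cN_k,\cN_l)$ is also $\Pi^0_1$-hard.
\end{proof}

\section{Decidability}\label{sec:dec}

For quasi-orders, the cases $l=\infty$ and $k=1$ remain. We prove the finite model property for both.

In this section we allow $Z$, and the right frame, to be empty. This is harmless, as we can always add a linked pair of isolated reflexive points. We need only consider satisfaction at left points: at right points $\nbi$ is trivial, and Lemma \ref{lem:small} or the finite model property of $\mathsf{S4}$ applies. Note also that restricting the left frame to a set $x\up$ preserves \textsf{forth}, \textsf{back} and truth.

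Fix a formula $A$. The \emph{type} $\tp(x)$ of a point is the set of subformulas of $A$ true at it. For types, write $t\sqsubseteq t'$ if every formula $\square B$ in $t$ is in $t'$. Then $x\le y$ implies $\tp(x)\sqsubseteq\tp(y)$, and by reflexivity a type containing $\square B$ contains $B$. Below, $\square B$ and $\nbi B$ range over subformulas of $A$.

\subsection{Unbounded right width}

This case needs only an ordinary filtration.

\begin{proposition}\label{prop:filtration}
For $1\le k\le\infty$, $\Bis(\cQ_k,\cQ_\infty)$ has the finite model property.
\end{proposition}

\begin{proof}
Let $A$ hold at a root of the left frame. The new left points are the pairs $s(x)=(\tp(x),\tp[Z[x]])$. Put $(t,T)\le(t',T')$ if $t\sqsubseteq t'$ and each member of $T$ is $\sqsubseteq$-below a member of $T'$. By \textsf{forth}, the surjection $s$ is monotone. So antichains lift along $s$, and the new left frame is in $\cQ_k$.

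The new right points are the pairs $(s(x),\tp(u))$ with $xZu$, ordered componentwise. Link each of them to its first component. Then \textsf{back} is immediate, and \textsf{forth} follows from the definition of the left order.

Give $s(x)$ the atoms of $\tp(x)$, and $(s(x),\tp(u))$ those of $\tp(u)$. By induction on subformulas, these points have types $\tp(x)$ and $\tp(u)$. The case that needs comment is $\square B\notin\tp(u)$. Take $v\ge u$ refuting $B$ and, by \textsf{back}, $y\ge x$ with $yZv$. Then $(s(y),\tp(v))$ is the required witness.
\end{proof}

\subsection{Linear left frames}

Let $l$ be finite. All models in this subsection are over $(\cQ_1,\cQ_l)$. The filtration above may increase the right width. Instead, we build a finite model one left cluster at a time, recording what the lower clusters will need from the upper ones.

The \emph{pattern} of an antichain is the multiset of the types of its points.

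\begin{definition}[Requests and states]
A \emph{request} is a triple $(T,\Pi,O)$. Here $T$ is a set of types, $\Pi$ is a set of multisets of at most $l$ types, and $O$ is a finite set of non-empty words whose letters are non-empty sets of types. A left point $x$ \emph{meets} the request in an upset $U$ of the right frame if:
\begin{description}
\item[(R1)] $U\subseteq Z[x\up]$;
\item[(R2)] $T\subseteq\tp[U]$, and every antichain in $U$ has its pattern in $\Pi$;
\item[(R3)] for each $T_1\dots T_n\in O$ there are clusters $K_1\le\dots\le K_n$ in $U$ such that $T_i\subseteq\tp[K_i]$ for all $i$, and $K_n$ lies below a point of $Z[x]$.
\end{description}
A \emph{state} is a pair $(\lambda,S)$ of a type and a finite set of requests. The point $x$ \emph{realises} it if $\tp(x)=\lambda$ and $x$ meets each request of $S$ in some upset. A state is \emph{good} if it is realised in a finite model, and \emph{bad} otherwise.
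\end{definition}

\begin{lemma}\label{lem:closed}
In a compact model, the left points that realise some bad state form a closed set.
\end{lemma}

\begin{proof}
Put $(T,\Pi,O)\preceq(T,\Pi,O')$ if every word in $O$ is a subword of a word in $O'$. Put $(\lambda,S)\preceq(\lambda,S')$ if $S$ is dominated by $S'$. There are finitely many types, so Higman's lemma shows that $\preceq$ well-quasi-orders the states. A point that realises a state realises all smaller ones. Hence there are finitely many bad states such that every point realising a bad state realises one of them. It remains to show that the points meeting a given request form a closed set.

If $x$ meets the request in $U$, we may shrink $U$ to the upset generated by a tuple $\bar u$. This tuple has one witness for each type in $T$ and one for each type in each letter of each word in $O$. Its length depends only on the request. Leave aside the condition on patterns. The other conditions say that $x$, $\bar u$ and finitely many auxiliary points have prescribed types and stand in prescribed relations $\le$ and $Z$. These are closed conditions.

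The condition on patterns is also closed. Suppose that the upset generated by $\bar u$ contains an antichain $v_1,\dots,v_m$ with pattern outside $\Pi$. As $\le$ is closed, there are clopen neighbourhoods $N_i$ of $v_i$, each of constant type, such that no point of $N_i$ is below a point of $N_j$ for $i\ne j$. Consider the tuples that have, for every $i$, a member in the downward closure of $N_i$. They form a neighbourhood of $\bar u$, and all of them violate the condition.

Finally, projections of closed sets along compact spaces are closed.
\end{proof}

\begin{lemma}[Extension]\label{lem:extension}
Let $x$ be a left point of a compact model, let $C$ be its cluster, and let $H=x\up\setminus C$. If every state realised at a point of $H$ is good, then so is every state realised at $x$.
\end{lemma}

\begin{proof}
Let $x$ realise $(\lambda,S)$. We first enlarge $S$. For each $\mu\in\tp[C]$ and each $\nbi B\notin\mu$, choose $c\in C$ of type $\mu$ and $u\in Z[c]$ refuting $B$. Add the request in which $T$ is empty, $\Pi$ contains all multisets of at most $l$ types, and $O$ contains only the one-letter word $\{\tp(u)\}$. By \textsf{back} and \textsf{forth}, $x$ meets it in $u\up$.

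For each request in $S$, fix an upset $U$ in which $x$ meets it. The constructions below are carried out for each request, and we omit the index. By \textsf{back}, $Z[H]$ is an upset. Put $U^-=U\setminus Z[H]$. By (R1), $U^-\subseteq Z[C]$.

\medskip\noindent\emph{Step 1: threads.}
Call a right cluster \emph{full} if it meets $Z[c]$ for every $c\in C$. Every $u\in Z[C]$ lies below a full cluster. Indeed, $Z[C]$ is closed, so it has a maximal point $d\ge u$. By \textsf{forth}, each $c\in C$ is linked to a point above $d$, and by maximality that point is in the cluster of $d$.

A \emph{thread} is a finite ascending sequence of clusters in $U$ whose last cluster is full. Choose:
\begin{enumerate}
\item[(i)] for each word in $O$, a thread that extends a sequence given by (R3);
\item[(ii)] for each type $t$, and each cluster in $U^-$ that contains a point maximal among the right points of type $t$, a thread starting at that cluster.
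\end{enumerate}
For a given $t$, the clusters in (ii) are pairwise incomparable, so there are at most $l$ of them by (R2). Thus finitely many threads are chosen. From each cluster in $U^-$ that lies on a chosen thread, select one point of each type occurring in it. Let $P$ be the finite set of selected points.

\medskip\noindent\emph{Step 2: the upper part.}
Suppose that $H\ne\varnothing$. Since $H$ is a chain, we can choose $y\in H$ low enough to satisfy the following finitely many conditions. First, $\tp[y\up]=\tp[H]$. Second, for each request, the upset $U^+=U\cap Z[y\up]$ contains points of all types occurring in $U\cap Z[H]$, and contains all clusters of chosen threads that are not in $U^-$.

By \textsf{forth}, each chosen thread can be prolonged by a cluster meeting $Z[y]$. The clusters of the prolonged thread that lie in $U^+$ form a non-empty final segment. Record the word formed by their sets of types. Then $y$ meets in $U^+$ the request consisting of $\tp[U^+]$, the patterns of antichains in $U^+$, and the recorded words.

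These new requests and $\tp(y)$ form a good state. Let it be realised at $y^*$ in a finite model $\mathfrak N$, whose left frame we may take to be $y^*\up$. Let $U^*$ be the upset of $\mathfrak N$ in which the new request is met. If $H=\varnothing$, let $\mathfrak N$, $U^+$ and $U^*$ be empty, and do not prolong the threads.

\medskip\noindent\emph{Step 3: the new frames.}
Below the left frame of $\mathfrak N$, add a cluster $C^*$ with one point labelled by each type in $\tp[C]$. The result is in $\cQ_1$. On the right, add a fresh copy of $P$ for each request, with its original order and with its points labelled by their original types. We also write $\tp$ for these labels, and use them to define the valuation. For $p\in P$ and $z\in U^*$, put
\[
p\le z\quad\text{iff}\quad\tp(p)\sqsubseteq\tp(z).
\]
This gives a quasi-order in which each $P\cup U^*$ is an upset. Points of $\mathfrak N$ acquire no new successors.

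We claim that every antichain $Y\subseteq P\cup U^*$ has its pattern in $\Pi$. By (R2) in $\mathfrak N$, the set $Y\cap U^*$, if non-empty, has the pattern of an antichain $Y'\subseteq U^+$. Otherwise put $Y'=\varnothing$. Consider $p\in Y\cap P$ and $z'\in Y'$ in the original model. If $p\le z'$, then $\tp(p)\sqsubseteq\tp(z')$, so in the new frame $p$ is below a point of $Y\cap U^*$, which is impossible. Nor can $z'\le p$, since $U^+$ is an upset disjoint from $P$. So $(Y\cap P)\cup Y'$ is an antichain in $U$ with the same pattern as $Y$. This proves the claim, and shows that the new right frame is in $\cQ_l$.

Each chosen thread has a \emph{copy} in $P\cup U^*$: its clusters in $P$, followed by the clusters that (R3) provides in $\mathfrak N$ for its recorded word. Each cluster of the copy contains all types of the corresponding original cluster. So, by the displayed rule, the copy is ascending. If $H\ne\varnothing$, it lies below a point of $Z[y^*]$.

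\medskip\noindent\emph{Step 4: the new links.}
Call $z\in P\cup U^*$ \emph{anchored} if it lies below the copy $D^*$ of the full cluster that ends a chosen thread. Call $c\in C^*$ \emph{compatible} with $z$ if $B\in\tp(z)$ whenever $\nbi B\in\tp(c)$. Link each $c\in C^*$ to all anchored points compatible with it.

Every point of $P\cup U^*$ is now linked to some left point. For $U^*$ this is (R1) in $\mathfrak N$. A point of $P$ is anchored, and it is compatible with a point of $C^*$ because $P\subseteq Z[C]$. Since $C^*$ is below all left points, \textsf{back} holds at the new links.

For \textsf{forth}, let $(c,z)$ be a new link, with $z$ below $D^*$. By fullness, each point of $C^*$ is compatible with a point of $D^*$, and is therefore linked to it. If $H\neq\varnothing$, then $D^*$ lies below a point of $Z[y^*]$, so \textsf{forth} in $\mathfrak N$ deals with all other left points. The old links are unaffected.

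\medskip\noindent\emph{Step 5: truth.}
Points of $\mathfrak N$ keep their types. We show by induction on subformulas that each new point has the type that labels it. Atoms and Boolean connectives are immediate. A formula $\square B$ or $\nbi B$ in a label is true, because labels increase in $\sqsubseteq$ along the order and new links respect compatibility. Three cases remain.
\begin{itemize}
\item $\square B\notin\tp(c)$ with $c\in C^*$. Then $B$ fails in $C$ or in $H$. In the first case it fails in $C^*$. In the second, $\square B\notin\tp(y)=\tp(y^*)$.
\item $\nbi B\notin\tp(c)$ with $c\in C^*$. Consider the request added for $\tp(c)$ and $B$. The copy of its thread of kind (i) contains an anchored point that is compatible with $c$ and refutes $B$.
\item $\square B\notin\tp(p)$ with $p\in P$. In the original model, some $u\ge p$ has a type $t$ omitting $B$, and we may take $u$ maximal among the points of type $t$. If $u\in U^-$, then (ii) puts a point of type $t$ from its cluster in $P$. Otherwise $t$ occurs in $U^+$, hence in $U^*$, and $\tp(p)\sqsubseteq t$. Either way, $p$ sees a point of type $t$ in the new frame.
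\end{itemize}

Finally, the point of $C^*$ of type $\lambda$ meets each request of $S$ in $P\cup U^*$. Condition (R1) was shown in Step 4, and the condition on patterns in Step 3. Every type of $U$ occurs in $P\cup U^*$, by taking a maximal point of that type as in the last case above. Condition (R3) is witnessed by the copies of the threads of kind (i), since each $D^*$ contains a point linked to our point. Hence $(\lambda,S)$ is good.
\end{proof}

\begin{proposition}\label{prop:linear}
For finite $l$, $\Bis(\cQ_1,\cQ_l)$ has the finite model property.
\end{proposition}

\begin{proof}
Let $A$ hold at a left point $r$ of a compact model. If some point realised a bad state, Lemmas \ref{lem:closed} and \ref{lem:compact} would give a maximal such point, contrary to Lemma \ref{lem:extension}. So $(\tp(r),\varnothing)$ is good, and $A$ has a finite model.
\end{proof}

\subsection{The classification}

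\begin{theorem}\label{thm:main}
For $1\le k,l\le\infty$, the following are equivalent:
\begin{enumerate}
\item $\Bis(\cQ_k,\cQ_l)$ is decidable;
\item $\Bis(\cQ_k,\cQ_l)$ has the finite model property;
\item $k=1$ or $l=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 implies item 3 by Theorem \ref{thm:undec}. Item 3 implies item 2 by Propositions \ref{prop:filtration} and \ref{prop:linear}. The logic is recursively enumerable by the standard translation. Under item 2 its complement is too, which gives item 1.
\end{proof}

\begin{remark}[$\Phi$-bisimulations]
Let $\Phi$ be a decidable set of atoms with infinite complement, and require atomic harmony for $\Phi$ only. Theorems \ref{thm:undec}--\ref{thm:main} remain true, because the two satisfiability problems reduce to each other in a way that preserves finite satisfiability. In one direction, rename the atoms of the formula so that they lie outside $\Phi$, and make the atoms of $\Phi$ false everywhere. In the other, conjoin $\Bp((p\to\nbi p)\land(\neg p\to\nbi\neg p))$ for each $p\in\Phi$ in the formula. In a model of the result, delete the links whose left end is not above the point of evaluation, make all unused atoms false, and add an isolated linked pair with equal valuations.
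\end{remark}

\section{Related work}\label{sec:related}

The closest work is \cite{BSY}, to which the language, the bi-frames, the interaction axioms and the translation in Proposition \ref{prop:harmony} are due. Its decidability theorem concerns unrestricted frames with full atomic harmony, so our results limit its extensions and do not contradict it.

Bisimulation quantifiers can also make a decidable modal logic undecidable \cite{French}. They range over all suitably bisimilar models in a class, and they can be nested. Here there is one given relation between two given frames, and it is crossed at most once.

The conditions \textsf{forth} and \textsf{back} are the Church--Rosser condition and one of the two commutation conditions for products of modal logics \cite{GKWZ}. Products of transitive logics are undecidable when both factors have frames of unbounded depth \cite{Gab05}. That theorem does not apply here, since $Z\circ Z$ is empty and the other commutation condition is absent. Proposition \ref{prop:filtration} adapts the familiar filtration for products with $\mathsf{S5}$ \cite{GKWZ}. Well-quasi-orders were used for products with expanding domains in \cite{Gab06}. We combine that idea with Fine's method of maximal points \cite{Fine}, adding antichain patterns to keep the width bounded.

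Bisimulations between restricted frames also arise in the study of Craig interpolation. Forcing points to be bisimilar by exhausting a bound on the number of successors is the idea behind the failure of interpolation for $\mathsf{Alt}_3$ (see \cite{KWZ25}). Jung and Ko{\l}odziejski \cite{JK} use it to show that interpolant existence is coNEXPTIME-complete for any fixed outdegree bound of at least three. Lemma \ref{lem:linear} is an analogue of that device for width. Kurucz, Wolter and Zakharyaschev \cite{KWZ23} analyse bisimilar pairs of linear models, and prove interpolant existence coNP-complete for finitely axiomatisable extensions of $\mathsf{K4.3}$. Their problem concerns one pair of rooted models, whereas in Proposition \ref{prop:linear} every left point may demand new right partners. Finally, encoding a computation downwards from the top of a transitive frame is familiar from constructions of undecidable calculi \cite{CZ}. There the machine is written into the axioms, while the calculus of Proposition \ref{prop:axioms} mentions no machine.

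\section{Conclusion}\label{sec:conclusion}

\paragraph{Recap.} The logic of bi-frames over quasi-orders of widths at most $k$ and $l$ is decidable exactly when $k=1$ or $l=\infty$. In all other cases it is $\Sigma^0_1$-complete, and its finite and Noetherian counterparts have no recursive axiomatisation.

\paragraph{Discussion.} The impossibility of iterating $\nbi$ does not by itself secure decidability. Under atomic harmony, all points linked to a given left point satisfy the same formulas, and one extra atom captures everything that $\nbi$ can say. Without harmony, different right components can compare the same two branches under different colourings. At width two, this is the difference between NP-completeness and undecidability. Direction matters too: the logic of bi-frames from $\mathsf{S4.3}$-frames to $\mathsf{S4}$-frames is decidable, while that from $\mathsf{S4}$-frames to $\mathsf{S4.3}$-frames is not.

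\paragraph{Open challenges.} Proposition \ref{prop:linear} gives no explicit bound on the size of models, and we do not know the complexity of $\Bis(\cQ_1,\cQ_1)$. The models of Lemma \ref{lem:model} rely on reflexivity, so the reduction does not cover classes of strict partial orders. Their links are not functional in either direction. Thus the logic of surjective p-morphisms proposed in \cite{BSY}, taken with a converse modality, is also left open over frames of finite width.

\begin{thebibliography}{99}

\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{BSY} A.~Burrieza, F.~Soler-Toscano and A.~Yuste-Ginel. A meta-modal logic for bisimulations. arXiv:2507.15117.

\bibitem{CZ} A.~Chagrov and M.~Zakharyaschev. \emph{Modal Logic}. Oxford University Press, 1997.

\bibitem{Fine} K.~Fine. Logics containing K4. Part I. \emph{Journal of Symbolic Logic}, 39:31--42, 1974.

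\bibitem{French} T.~French. Bisimulation quantified logics: undecidability. In \emph{Proceedings of FSTTCS 2005}. Springer, 2005.

\bibitem{GKWZ} D.~Gabbay, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. \emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier, 2003.

\bibitem{Gab05} D.~Gabelaia, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. Products of `transitive' modal logics. \emph{Journal of Symbolic Logic}, 70:993--1021, 2005.

\bibitem{Gab06} D.~Gabelaia, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. \emph{Annals of Pure and Applied Logic}, 142:245--268, 2006.

\bibitem{Higman} G.~Higman. Ordering by divisibility in abstract algebras. \emph{Proceedings of the London Mathematical Society} (3), 2:326--336, 1952.

\bibitem{JK} J.~C.~Jung and J.~Ko{\l}odziejski. The complexity of defining and separating fixpoint formulae in modal logic. arXiv:2509.24583.

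\bibitem{KWZ23} A.~Kurucz, F.~Wolter and M.~Zakharyaschev. A non-uniform view of Craig interpolation in modal logics with linear frames. arXiv:2312.05929.

\bibitem{KWZ25} A.~Kurucz, F.~Wolter and M.~Zakharyaschev. From interpolating formulas to separating languages and back again. arXiv:2508.12805.

\bibitem{Manna} Z.~Manna. \emph{Mathematical Theory of Computation}. McGraw-Hill, 1974.

\bibitem{Rogers} H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\end{thebibliography}

\end{document}
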